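# Graph Rigidity and Sharp Degree Thresholds for Eliminating Label Skew in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A communication topology adapted to the data can protect Decentralized SGD (D-SGD) against label skew. Le Bars et al. (2023) learn a topology with $d$ neighbors per node whose bias is $O(1/d)$, and they observe on an example with $K$ classes that $K-1$ neighbors remove the bias altogether. We determine how many neighbors this takes for typical data. For almost all class proportions, a graph carries symmetric real weights with zero bias if and only if it is generically rigid in dimension $K-1$. For proportions drawn from a symmetric Dirichlet law and a large number $n$ of nodes, the smallest maximum degree of a mixing matrix with zero bias is **exactly $2K-2$** for symmetric weights and **exactly $K$** for general weights, with high probability. With one neighbor fewer, the smallest bias is $n^{-\Theta(1)}$. With one neighbor more, zero bias is compatible with a spectral gap independent of $n$. Frank-Wolfe topology learning needs $\Omega(\sqrt n)$ iterations to reach zero bias.

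## 1 Introduction

In fully decentralized learning, each agent trains on its own data and averages its model with those of a few neighbors. When agents hold the classes in different proportions, a neighborhood average is pulled toward the classes that the neighborhood over-represents. This slows down D-SGD (Lian et al., 2017). With a constant stepsize, it keeps the agents away from the optimum even when gradients are exact.

Le Bars et al. (2023) quantified this effect through *neighborhood heterogeneity* and showed that a suitable topology can reduce it, and sometimes eliminate it. Their guarantee is approximate: degree $d$ yields a bias of order $1/d$. Elimination was demonstrated on examples in which each agent holds a single class. This leaves open whether bounded degree can eliminate label skew on less structured data, and what the smallest such degree is.

Our first contribution is a set of lower bounds. We view the class proportions of the agents as points in $\mathbb R^{K-1}$ and the edges as bars between them. Cancelling label skew then amounts to balancing one specific system of forces. We show that a generic framework able to balance this system must be rigid. This gives lower bounds on the number of edges, and a separate argument shows that the bias is at least inverse polynomial below the threshold.

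Our second contribution is a construction that attains the degree bounds exactly, with nonnegative weights. For symmetric Dirichlet proportions, fixed $K$ and $n\to\infty$, the smallest achievable bias is as follows, with probability tending to one.

| Maximum degree $d$ | Symmetric weights | General weights |
|---|---|---|
| $d=K-1$ | $n^{-\Theta(1)}$ | $n^{-\Theta(1)}$ |
| $K\le d\le 2K-3$ | $n^{-\Theta(1)}$ | $0$ |
| $d\ge 2K-2$ | $0$ | $0$ |

For large $K$, the common convention of symmetric weights therefore almost doubles the communication needed to eliminate label skew.

## 2 Related Work

**Data-dependent topologies.** The closest guarantee is that of Le Bars et al. (2023), recalled in Section 3. Bellet et al. (2021) group agents into cliques with nearly balanced labels. They note that edges between cliques reintroduce a bias, which they remove with a second round of messages. We borrow their ring of cliques, and remove the bias through the weights alone.

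Dandi et al. (2022) optimize the weights of a given graph and give structured examples with zero bias. Recent methods adapt weights or edges during training (Du and Wai, 2026; Cox et al., 2026; Liang et al., 2026). We know of no earlier sharp degree threshold, or characterization of the graphs, for unstructured class proportions.

**Analyses and variants of D-SGD.** Takezawa et al. (2026) and Versini et al. (2026) sharpen the analysis of D-SGD for a given topology. Bias correction (Tang et al., 2018) and gradient tracking (Koloskova et al., 2021) address heterogeneity by changing the algorithm. Our bounds concern the unmodified algorithm.

**Rigidity and other tools.** We refer to Asimow and Roth (1978) and Cruickshank et al. (2025) for rigidity theory. We use its classical projective invariance (Crapo and Whiteley, 1982). Linear systems like ours appear in scene analysis (Whiteley, 1989) and matrix completion (Singer and Cucuringu, 2010). Our quantitative bound uses a stable form of the uniqueness of matrix scaling (Sinkhorn, 1964). Our construction draws on Henneberg-type vertex insertions (Tay and Whiteley, 1985) and on the absorption method (Rödl et al., 2006).

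## 3 Preliminaries

**Problem setting.** There are $n$ agents and $K\ge2$ classes. Agent $i$ has class proportions $\pi_i$ in the probability simplex $\Delta\subset\mathbb R^K$. These form the rows of $\Pi\in\Delta^n$, and $\bar\pi$ is their average. Under label skew, the local objectives are $f_i=\sum_k\pi_{ik}h_k$, where $h_k$ is the expected loss on class $k$. The agents minimize $f=\frac1n\sum_if_i$.

**Decentralized SGD.** A *mixing matrix* $W$ is nonnegative and doubly stochastic. Its degree $d_{\max}(W)$ is the largest number of nonzero off-diagonal entries in a row or column. Its mixing parameter is $p=1-\lambda_2(W^\top W)$. Given independent stochastic gradients $g_j^{(t)}$ of $f_j$ at $\theta_j^{(t)}$, D-SGD iterates
$$\theta_i^{(t+1)}=\sum_jW_{ij}\big(\theta_j^{(t)}-\eta g_j^{(t)}\big).$$
With $J=\mathbf 1\mathbf 1^\top/n$, the *bias* of $W$ is
$$b(W,\Pi)=\tfrac1n\|W\Pi-J\Pi\|_F^2 .$$
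We call $W$ **exact** if $b(W,\Pi)=0$.

**Known guarantees.** Suppose that the pointwise losses are convex and $L$-smooth, and that the gradient variances are bounded by $\sigma_i^2$, with average $\bar\sigma^2$. Suppose also that, when all gradients are evaluated at the same arbitrary point,
$$\frac1n\sum_i\mathbb E\Big\|\sum_j(W_{ij}-\tfrac1n)g_j\Big\|^2\le\bar\tau^2.$$
Le Bars et al. (2023, Theorem 1) show that a suitable constant stepsize brings the time-averaged expected suboptimality of the mean iterate below $\varepsilon$ after
$$O\Big(\frac{\bar\sigma^2}{n\varepsilon^2}+\frac{\sqrt L\,\bar\tau}{p\,\varepsilon^{3/2}}+\frac L{p\,\varepsilon}\Big)\|\theta^{(0)}-\theta^\star\|^2\tag{1}$$
iterations. If $\|\nabla h_k-\frac1K\sum_{k'}\nabla h_{k'}\|^2\le B$ everywhere, label skew contributes at most $KB\,b(W,\Pi)$ to $\bar\tau^2$. After $l$ iterations, their Frank-Wolfe algorithm STL-FW with regularization parameter $\lambda$ has degree at most $l$ and bias at most $16(\lambda+1)/(l+2)$.

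The next proposition, proved in Appendix D, explains the role of exactness.

**Proposition 1.** *(i) If $W$ is exact, one can take $\bar\tau=\bar\sigma$ in (1), whatever the class losses.*

*(ii) Let $h_k(\theta)=\frac12\|\theta-\sqrt B e_k\|^2$. With exact gradients, any mixing matrix and any $\eta\in(0,1]$, the iterates converge, and*
$$\lim_{t\to\infty}\frac1n\sum_i\|\theta_i^{(t)}-\theta^\star\|^2\ge\frac{\eta^2B}{4}\,b(W,\Pi).$$

Exactness does not remove sampling noise. In particular, $\bar\sigma^2$ includes the randomness of the sampled labels unless minibatches are stratified by class.

## 4 Lower Bounds on the Topology

### 4.1 Exact Topologies and Rigidity

Place the vertices of a graph $G$ at points of $\mathbb R^r$. The placement is *infinitesimally rigid* if every assignment of velocities that preserves the edge lengths to first order preserves all pairwise distances to first order. This holds either for almost all placements or for almost none. In the first case $G$ is *generically rigid*, and if $n\geq r+1$ it has at least $rn-\binom{r+1}2$ edges (Asimow and Roth, 1978).

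**Theorem 1.** *Let $n\ge K$. The following hold for Lebesgue-almost every $\Pi\in\Delta^n$.*

*(a) A graph $G$ carries a symmetric real matrix $W$, with arbitrary diagonal, such that $W\Pi=J\Pi$ if and only if $G$ is generically rigid in $\mathbb R^{K-1}$. In particular, every exact symmetric mixing matrix has at least $(K-1)n-\binom K2$ edges.*

*(b) The smallest number of nonzero off-diagonal entries of an exact mixing matrix is $K(n-1)$.*

*Moreover, $K(n-1)$ off-diagonal entries suffice for every $\Pi$.*

The proof is in Appendix A. The equivalence in (a) allows negative weights, and Section 5 deals with nonnegativity. For two classes, the graphs in (a) are the connected graphs. For three classes, they are the graphs with a spanning Laman subgraph (Laman, 1970).

**Corollary 1.** *For almost every $\Pi$, exact mixing matrices have $d_{\max}\ge K$ if $n>K$. Symmetric ones have $d_{\max}\ge2K-2$ if $n>K(K-1)$.*

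**Example 1 (Ten classes).** The simulations of Le Bars et al. use $100$ agents, each holding one of $10$ equally frequent classes. Disjoint cliques of degree $9$ are then exact. After an arbitrarily small random perturbation of the proportions, with a density, at least $10$ neighbors are necessary. With symmetric weights, at least $18$ are necessary.

### 4.2 The Bias Below the Threshold

Corollary 1 leaves room for sparser topologies with an exponentially small bias. The next result, proved in Appendix B, excludes them. Call a mixing matrix *subcritical* if $d_{\max}\le K-1$, or if it is symmetric and $d_{\max}\le2K-3$.

**Theorem 2.** *For every $K$ there is a constant $C$ with the following property. If $n$ is large and the $\pi_i$ are independent and uniform on $\Delta$, then with probability at least $1-n^{-n}$,*
$$b(W,\Pi)\ge n^{-C}\quad\text{for every subcritical }W.$$
*If the $\pi_i$ are i.i.d. with any density of finite entropy, the same holds with probability tending to one.*

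Both the edges and the weights may depend on $\Pi$ here.

## 5 Constructing an Optimal Topology

### 5.1 Random Class Proportions

No degree bound depending only on $K$ can hold for all data. Suppose that only $m$ agents hold at least the average proportion of some class. Every row of an exact matrix must use one of them, so $d_{\max}\ge n/m-1$. We therefore consider populations in which the classes play symmetric roles.

**Assumption 1.** The $\pi_i$ are i.i.d. with a law $\mu$ that is invariant under the cyclic shift of the classes. It has a density of finite entropy that is positive and continuous in the interior of $\Delta$.

This covers $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ for every $\alpha>0$, a standard model of label skew (Hsu et al., 2019). Exactness still refers to the empirical average $\bar\pi$.

**Theorem 3.** *Under Assumption 1, there is $p_0=p_0(\mu)>0$ such that the following hold with probability tending to one as $n\to\infty$.*

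*(a) The smallest degree of an exact mixing matrix is $K$. The smallest degree of an exact symmetric mixing matrix is $2K-2$. Both are attained with $p>0$.*

*(b) There is an exact mixing matrix of degree at most $K+1$, and an exact symmetric one of degree at most $2K-1$, both with $p\ge p_0$.*

With the matrices in (b), rate (1) holds with $\bar\tau=\bar\sigma$ and $p\geq p_0$, without any bound on $B$. With exact gradients it becomes $O(L\|\theta^{(0)}-\theta^\star\|^2/(p_0\varepsilon))$. This is the rate of centralized gradient descent, up to a factor independent of $n$ and of the losses.

The extra neighbor in (b) cannot be dropped for all $K$. When $K=2$, a connected symmetric topology of degree $2K-2$ is a path or a cycle, so $p=O(n^{-2})$.

### 5.2 The Construction

The topology is a ring of $K$-cliques. A clique is never perfectly balanced, so its excess must be passed to the next clique. With general weights, the quantity passed is a vector in $\mathbb R^K$, and $K$ arcs can carry it. With symmetric weights it is a force together with a torque, which takes $\binom K2$ edges. This accounts for the two thresholds. The difficulty is to keep all weights nonnegative when there is essentially no edge to spare.

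**Algorithm.** Appendix C specifies and analyzes the following steps.

1. Fix a template of $n$ points, depending only on $\mu$, that is divided into balanced chains of cliques of bounded length. Points near the center of $\Delta$ are attached by subdividing edges.
2. Match the agents to the template, minimizing the largest displacement.
3. For part (b), join the chains by an expander with small weights.
4. Order the chains on a ring by the Steinitz lemma, so that the accumulated excess stays small.
5. Compute the weights by solving linear systems of bounded size.

**Comparison to cliques and to Frank-Wolfe.** Disjoint cliques show that the polynomial order in Theorem 2 is correct. Frank-Wolfe methods, which add one permutation matrix per iteration, cannot reach exactness in a bounded number of iterations. Both facts are proved in Appendix D.

**Proposition 2.** *(i) Under Assumption 1, there is a symmetric $W$ of degree at most $K-1$ with $\mathbb E\,b(W,\Pi)=O(n^{-2/(K+3)})$.*

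*(ii) For almost every $\Pi$, a convex combination of $l+1$ permutation matrices can be exact only if $(l+1)(l+K-1)\ge(K-1)n$. This applies to the $l$-th iterate of STL-FW under any stepsize rule.*

## 6 Conclusion

We determined the degree at which a topology can eliminate label skew for random class proportions, and identified rigidity as the obstruction for symmetric weights. The construction is asymptotic. Its constant $p_0$ and the required size of $n$ come from compactness arguments and may be poor for large $K$. Making them explicit is open, as is obtaining a constant spectral gap exactly at the thresholds when $K\ge3$.

# Appendix

## A Proof of Theorem 1

We may assume that any $K$ of the vectors $\pi_1,\dots,\pi_n,\bar\pi$ are linearly independent, since this holds almost everywhere.

**Duality.** Fix a support pattern $S$. In case (a), it consists of the edges of $G$ and the diagonal, the unknown matrix is symmetric, and we set $\mathcal A_\Pi X=X\Pi$. In case (b), we set $\mathcal A_\Pi X=(X\Pi,X^\top\mathbf 1)$. We study the system
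$$\mathcal A_\Pi W=\mathcal A_\Pi J,\qquad W\text{ supported on }S.\tag{2}$$
Let $\mathcal Z(\Pi)$ be the space of matrices that vanish on $S$ and have the form
$$\text{(a)}\quad Z=U\Pi^\top+\Pi U^\top,\qquad\qquad\text{(b)}\quad Z=U\Pi^\top+\mathbf 1y^\top,$$
where $U\in\mathbb R^{n\times K}$ has rows $u_i$ and $y\in\mathbb R^n$. By linear duality, (2) is solvable if and only if $\mathbf 1^\top Z\mathbf 1=0$ for all $Z\in\mathcal Z(\Pi)$.

In case (a), $Z_{ii}=0$ means $\langle u_i,\pi_i\rangle=0$, and then $Z_{ij}=-\langle u_i-u_j,\pi_i-\pi_j\rangle$. This expression depends only on the projections of the $u_i$ on $\mathbf 1^\perp$, and these projections are arbitrary. Hence $\mathcal Z(\Pi)=\{0\}$ exactly when the placement $(\pi_i)$ is infinitesimally rigid in the affine hull of $\Delta$. This proves the "if" part of (a).

**Reweighting the classes.** There are finitely many patterns, so we may discard those for which (2) is solvable only on a null set. Consider any other pattern. Let $\rho$ be the largest rank of $\mathcal A_\Pi$ restricted to $S$, and let $\Omega$ be the full-measure set where it is attained. The minors of order $\rho+1$ of the augmented system are polynomials that vanish on a set of positive measure. They vanish identically, so (2) is solvable at every point of $\Omega$.

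Fix $\Pi\in\Omega$ and $a\in(0,\infty)^K$, and put
$$D=\operatorname{diag}(\langle a,\pi_i\rangle),\qquad\Pi'=D^{-1}\Pi\operatorname{diag}(a)\in\Delta^n.$$
The substitutions $X\mapsto DXD$ in case (a) and $X\mapsto XD$ in case (b) show that $\Pi'\in\Omega$. If $Z\in\mathcal Z(\Pi)$, then $\mathcal Z(\Pi')$ contains $D^{-1}ZD^{-1}$ in case (a) and $ZD^{-1}$ in case (b). Solvability at $\Pi'$ gives
$$\text{(a)}\quad\sum_{i\ne j}\frac{Z_{ij}}{\langle a,\pi_i\rangle\langle a,\pi_j\rangle}=0,\qquad\qquad\text{(b)}\quad\sum_j\frac{\sum_iZ_{ij}}{\langle a,\pi_j\rangle}=0.\tag{3}$$
These hold on an open set, so they are identities between rational functions of $a\in\mathbb R^K$.

**Part (a).** Let $K\ge3$. Multiply (3a) by $\langle a,\pi_i\rangle\langle a,\pi_j\rangle$, and evaluate at a vector $a$ orthogonal to $\pi_i$ and $\pi_j$ but to no other row. This gives $Z_{ij}=0$. Thus $\mathcal Z(\Pi)=\{0\}$ almost everywhere, and $G$ is generically rigid.

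For $K=2$, generic rigidity means connectivity. If $W\Pi=J\Pi$, then $W\mathbf 1=\mathbf 1$, and summing the rows of a component shows that its average proportion is $\bar\pi$. For a proper component this is a null event.

**Part (b).** Multiply (3b) by $\langle a,\pi_j\rangle$, and evaluate at a vector orthogonal to $\pi_j$ but to no other row. Every column of $Z$ sums to zero, so $y_j=-\langle\bar u,\pi_j\rangle$, where $\bar u$ is the average of the $u_i$. Hence $\langle u_i-\bar u,\pi_j\rangle=0$ on $S$.

Each row of $S$ has at least $K$ entries, because the corresponding vectors have $\bar\pi$ in their span. It follows that $u_i=\bar u$ for all $i$. The pairs $(U,y)$ that annihilate the image of the restricted map therefore form a space of dimension $K$. So $|S|\ge\rho=(K+1)n-K$, and at least $K(n-1)$ entries are off the diagonal.

Conversely, for every $\Pi$, this same $K$-dimensional space annihilates the image of the unrestricted map. The exact mixing matrices form a polytope containing $J$, so a vertex of it has at most $(K+1)n-K$ nonzero entries. By Birkhoff's theorem, we can permute its rows to make the diagonal positive. This preserves exactness and leaves at most $K(n-1)$ off-diagonal entries. ∎

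## B Proof of Theorem 2

### B.1 Notations and Overview

Let $r=K-1$, $\kappa=1/(8K)$ and $\delta=n^{-A}$, where $A>1/\kappa$ is chosen later. Constants in $O(\cdot)$ depend only on $K$. Let $\mathcal B$ be the set of $V\in\mathbb R^{n\times r}$ such that $\|WV\|_F\le\delta^2$ for some subcritical $W$.

Draw $U$ uniformly from $[-1,1]^{n\times r}$ and, independently, $t$ uniformly from $[1,2]^n$. Put $V=\operatorname{diag}(t)U$. We will prove
$$\Pr(V\in\mathcal B)\le n^{O(n)}\delta^{\kappa^2n}.\tag{4}$$
The idea is that $U$ determines a rescaling of $W$ up to substantially fewer than $n$ parameters, while this rescaling nearly determines $t$.

**Lemma 1.** *Let $P$ be a nonzero integer polynomial in $N$ variables, of degree at most $D$ in each. If $x$ is uniform on $[-1,1]^N$, then $\mathbb E|P(x)|^{-1/(2D)}\le2^N$.*

*Proof.* We have $\mathbb E|x_1-z|^{-1/2}\le2$ for every $z\in\mathbb C$. Factor $P$ as a polynomial in $x_1$, with leading coefficient $P_1(x_2,\dots,x_N)$. Hölder's inequality bounds the expectation over $x_1$ by $2|P_1|^{-1/(2D)}$. Iterate, and note that the last coefficient is a nonzero integer. ∎

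### B.2 Proof of (4)

**Step 1: rescaling.** When $V\in\mathcal B$, we choose a witness $W$ with support $S$ and form
$$X=\operatorname{diag}(\alpha)\,W\operatorname{diag}(t).$$
There are $n^{O(n)}$ possible supports. We treat the two kinds of witnesses separately.

If $d_{\max}(W)\le K-1$, take $\alpha_i=1/\sum_jW_{ij}t_j$ and $\mathcal A_UX=X[\mathbf 1,U]$. Then $\mathcal A_UX$ is within $\delta^2$ of $[\mathbf 1,0]$. Rows of $S$ have at most $K$ entries, so for generic $U$ the map $\mathcal A_U$ is injective on matrices supported on $S$.

If $W$ is symmetric, first replace it by a vertex of the polytope of symmetric nonnegative matrices $W'$ that are supported within its support and satisfy $W'[\mathbf 1,V]=W[\mathbf 1,V]$. Counting unordered pairs and loops, the new support has $|S|\le(K-\frac12)n$.

Let $\rho_k$ be the largest rank of $X\mapsto XY$ on symmetric matrices supported on $S$, over all $Y\in\mathbb R^{n\times k}$. The vertex property gives $\rho_K=|S|$. For generic $Y$ with $K$ columns, any $k$ of the columns give rank $\rho_k$. Rank is submodular, so $k\mapsto\rho_k$ is concave, and $\rho_0=0$. Therefore
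$$|S|-\rho_{K-1}\le|S|/K\le(1-4\kappa)n.$$
Take $\alpha=t$ and $\mathcal A_UX=XU$, so that $\|\mathcal A_UX\|_F\le2\delta^2$.

In both cases, $X$ has entries in $[0,4]$, its image lies within $2\delta^2$ of a fixed matrix, and the generic nullity of $\mathcal A_U$ is at most $(1-4\kappa)n$.

**Step 2: few singular values are small.** For each such $S$, fix a largest square submatrix $M$ of $\mathcal A_U$ whose determinant is not identically zero. Each entry of $U$ occurs at most $2K$ times in $M$, and $\|M\|=O(1)$.

If $M$ has at least $\kappa n$ singular values below $\delta$, then $|\det M|\le e^{O(n)}\delta^{\kappa n}$. By Lemma 1, Markov's inequality and a union bound over $S$, this happens with probability at most $n^{O(n)}\delta^{2\kappa^2n}$.

Exclude this event, and express $X$ in the right singular basis of $\mathcal A_U$. Call a coordinate *free* if its singular value is below $\delta$, including the kernel. Passing to a submatrix cannot increase singular values, so there are at most $(1-3\kappa)n$ free coordinates. Two matrices $X$ that arise from the same $U$ and $S$ differ by at most $4\delta$ in each of the other coordinates.

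**Step 3: few components.** Let $\omega=\delta^\kappa$. The *heavy graph* joins row $i$ to column $j$ when $W_{ij}\ge\omega$. For large $n$ it has no isolated vertex. Summing $WV$ over the rows of a component shows that the rows of $V$ indexed by the columns of that component have a sum of norm $O(n\omega)$.

The rows of $V$ are independent, and their coordinates have densities at most $1/2$. There are at most $n^n$ partitions of the columns. So the probability that the heavy graph has at least $\kappa n$ components is at most
$$n^n\,O(n\omega)^{\kappa n}=n^{O(n)}\delta^{\kappa^2n}.$$
Exclude this event too.

**Step 4: covering the values of $t$.** Fix $U$. Classify the remaining $t$ with $V\in\mathcal B$ according to:

- the support and the heavy graph;
- the free coordinates of $X$, rounded to multiples of $\delta$;
- the value $t_j$ at the first column of each component, rounded likewise.

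There are at most $n^{O(n)}\delta^{-(1-2\kappa)n}$ classes.

Take $t,t'$ in the same class, and put $x_i=\log(\alpha_i/\alpha_i')$, $y_j=\log(t_j/t_j')$ and $s_{ij}=x_i+y_j$. Then $|s_{ij}|\le\log4$, and on $S$,
$$W'_{ij}=W_{ij}e^{s_{ij}}+O(\sqrt n\,\delta).$$
Both matrices are doubly stochastic, so $\sum_{ij}(W'_{ij}-W_{ij})s_{ij}=0$. Let $\xi=\max(\|x\|_\infty,\|y\|_\infty)$, and let $s_*$ be the largest $|s_{ij}|$ on a heavy edge. Since $(e^s-1)s\ge s^2/4$ for $|s|\le\log4$,
$$\frac{\omega s_*^2}4\le\sum_{ij}W_{ij}(e^{s_{ij}}-1)s_{ij}=O(n^{3/2}\delta\xi).$$
Following heavy paths from the first column of each component gives $\xi\le\delta+2ns_*$. Together these imply $\xi=O(n^4\delta^{1-\kappa})$.

Each class thus lies in a cube of volume $n^{O(n)}\delta^{(1-\kappa)n}$. The total volume is at most $n^{O(n)}\delta^{\kappa n}$, which proves (4).

### B.3 Conclusion of the Proof

Each row of $V$ has density at least $4^{-r}$ on $[-1,1]^r$. For $A$ large enough, (4) implies that $\mathcal B\cap[-1,1]^{n\times r}$ has volume at most $n^{-2n}$.

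Identify $\Pi$ with its first $r$ columns, and suppose that $b(W,\Pi)\le n^{-4A-2}$ for a subcritical $W$. Round $\bar\pi$ to a point $m$ of a grid of mesh $n^{-2A-1}$ in $[0,1]^r$. For large $n$, we get $\Pi-\mathbf 1m^\top\in\mathcal B\cap[-1,1]^{n\times r}$. There are polynomially many choices of $m$, and the uniform density on $\Delta^n$ is $e^{O(n)}$. This proves the first claim with $C=4A+2$.

For a density of finite entropy, the law of large numbers shows that the likelihood ratio to the uniform law is at most $e^{C'n}$ with probability tending to one, for some constant $C'$. The exceptional set then has probability at most $o(1)+e^{C'n}n^{-n}$. ∎

## C Proof of Theorem 3

### C.1 Notations and Overview

The lower bounds are Corollary 1. We construct the general ("directed") and symmetric matrices together. Section C.2 gives the local pieces, C.3 builds the template, and C.4 fits it to the data.

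Let $c=\mathbf 1/K$, and place node $i$ at $x_i=\pi_i-\bar\pi+c$. These points have average $c$. We need nonnegative weights such that
$$\sum_jW_{ij}x_j=c\quad\text{for every }i.\tag{5}$$
We also need unit column sums in the directed case, and symmetry in the symmetric case. Unit row sums follow from (5).

The *flux* $\phi_{ij}=-\phi_{ji}$ from $i$ to $j$, and a linear map $\iota$, are defined as follows.

| Case | Flux space | $\phi_{ij}$ | $\iota(v)$ |
|---|---|---|---|
| Directed | $\mathbb R^K$ | $W_{ji}x_i-W_{ij}x_j$ | $v$ |
| Symmetric | $\Lambda^2\mathbb R^K$ | $W_{ij}\,x_j\wedge x_i$ | $c\wedge v$ |

The *balance equation* of a set $Q$ of nodes is
$$\sum_{i\in Q,\,j\notin Q}\phi_{ij}=\iota\Big(\sum_{i\in Q}(x_i-c)\Big).\tag{6}$$
Both sides are additive over disjoint sets.

A *clique* is an ordered set of $K$ nodes with linearly independent positions. A *simplex* is a tuple $P=(y_1,\dots,y_K)\in\Delta^K$ with average $c$ and positive determinant. We identify it with the doubly stochastic matrix with these rows. The *base simplex* is $P_0=(I+J_K)/2$, where $J_K=\mathbf 1\mathbf 1^\top/K$. We fix $\gamma=K^{-4}$.

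### C.2 Local Pieces

**Lemma 2 (Completing a clique).** *Fix all weights between a clique $Q$ and the other nodes. There is a unique block $(W_{ij})_{i,j\in Q}$ for which (5) holds on $Q$. If (6) holds, then the columns of $Q$ sum to one in the directed case, and the block is symmetric in the symmetric case.*

*Proof.* Row $i$ of the block consists of the coordinates of $c-\sum_{j\notin Q}W_{ij}x_j$ in the basis $Q$.

In the directed case, summing (5) over $Q$ and using (6) gives $\sum_{j\in Q}(\sum_iW_{ij}-1)x_j=0$. In the symmetric case, take the exterior product of (5) with $x_i$, sum over $Q$ and use (6). This gives $\sum_{i<j\in Q}(W_{ij}-W_{ji})\,x_j\wedge x_i=0$. Linear independence concludes in both cases. ∎

Suppose that $Q$ is placed at a simplex and that each outside neighbor is placed at one of its vertices or at $c$. If each row has outside weight at most $K^2\gamma$, then all entries of the block are at least $1/K-K^2\gamma>0$. This applies to all the explicit weights below.

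**Links.** A *link* from a clique $(q_a)$ to a clique $(q'_a)$ consists of:

- in the directed case, the $K$ arcs $q_a\to q_a'$, that is, the entries $W_{q'_aq_a}$;
- in the symmetric case, the $\binom K2$ edges $q_aq'_b$ with $a>b$.

In a ring of linked cliques, the degrees are $K$ and $(K-1)+(a-1)+(K-a)=2K-2$, respectively.

When both cliques are placed at $P=(y_a)$, the map from link weights to total flux is an isomorphism. The flux $\iota(\gamma\sum_a\lambda_ay_a)$ corresponds to the weights $\gamma\lambda_a$ in the directed case and $\gamma(\lambda_a-\lambda_b)/K$ in the symmetric case. The latter follows from
$$\sum_{a>b}(\lambda_a-\lambda_b)\,y_b\wedge y_a=Kc\wedge\sum_a\lambda_ay_a.$$
We call $\lambda$ a *potential* of the link. The potential $\lambda_a=a$ gives positive weights and the *reference flux*
$$\Phi(P)=\iota(\psi(P)),\qquad\psi(P)=\gamma\sum_aa\,y_a.$$

**Hubs.** No simplex has a vertex at $c$, so points near $c$ need a different treatment. A *gadget* is a chain of cliques $Q_0,Q_1,\dots$ together with an extra node $z$, its *hub*. Write $Q_s=(q^s_a)_a$, and let link $s$ go from $Q_{s-1}$ to $Q_s$.

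- In the directed case there are $K$ links. In link $s$, replace the arc with index $a=K+1-s$ by $q_a^{s-1}\to z\to q_a^s$.
- In the symmetric case there are $K-1$ links. In link $s$, replace the edge $q^{s-1}_{s+1}q^s_s$ by the path through $z$.

The hub has degree $K$ or $2K-2$, respectively, and the other degrees are unchanged.

The *gadget equations* are (6) for each clique, (5) for the hub and, in the directed case, the column sum of the hub. They imply (6) for the hub, and hence for the whole gadget. The flux entering $Q_0$ is given. The unknowns are the weights of the inner links, the weights at the hub including $W_{zz}$, and the outgoing flux.

**Lemma 3 (Hub insertion).** *Place all cliques at $P_0$ and the hub at $c$. The gadget equations form a square nonsingular system. If the incoming flux is $\Phi(P_0)$, then all weights are positive and the outgoing flux is $\Phi(P_0)$.*

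*Proof.* Let $\gamma\ell_s$ and $\gamma m_s$ be the weights of the first and second halves of the subdivided edge in link $s$. Terms with indices out of range are zero. If the incoming flux has a potential $\lambda^{(0)}$, the balance equations give potentials $\lambda^{(s)}$ for all later fluxes. This covers the stated incoming flux, with $\lambda_a^{(0)}=a$, and the homogeneous system, with $\lambda^{(0)}=0$.

*Directed case.* There are $(K+1)^2$ equations and unknowns. They amount to
$$\lambda^{(s+1)}=\lambda^{(s)}-\ell_{s+1}e_{K-s}+\frac{m_s}K\mathbf 1\quad(0\le s\le K),$$
$$\lambda^{(s)}_{K+1-s}=0,\quad\gamma\ell_s=\frac{1-W_{zz}}K\quad(1\le s\le K),\qquad\sum_sm_s=\sum_s\ell_s.$$
A solution is $\ell_s=m_s=K$ and $\lambda_a^{(s)}=(a+s-1)\bmod K$ for $1\le s\le K$. It has $\lambda_a^{(K+1)}=a$ and $W_{zz}=1-K^2\gamma$, and only the deleted arcs have weight zero.

In the homogeneous system, $\lambda^{(1)}_K=0$ forces $\ell_1=0$. Hence all $\ell_s$ and $W_{zz}$ vanish. Links $2,\dots,K$ then force $m_1=\dots=m_{K-1}=0$, and the column sum forces $m_K=0$.

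*Symmetric case.* There are $K\binom K2+K$ equations and unknowns. They amount to
$$\lambda^{(s+1)}=\lambda^{(s)}-m_se_s-\ell_{s+1}e_{s+2}\quad(0\le s<K),$$
$$\lambda_s^{(s)}=\lambda^{(s)}_{s+1}\quad(1\le s<K),\qquad\gamma(\ell_{a-1}+m_a)=\frac{1-W_{zz}}K\quad(1\le a\le K).$$
A solution is $\ell_s=s$, $m_s=K-s$, $W_{zz}=1-K(K-1)\gamma$ and
$$\lambda_a^{(s)}=\begin{cases}a-K+1&a<s,\\1&a\in\{s,s+1\},\\a&a>s+1.\end{cases}$$
Only the deleted edges have weight zero. The final potential differs from $\lambda^{(0)}$ by a constant, so it gives the same flux.

In the homogeneous system, $\lambda^{(s)}_s=-\ell_{s-1}$ and $\lambda^{(s)}_{s+1}=-\ell_s$. Hence all $\ell_s$ vanish. The hub equation for $a=K$ gives $W_{zz}=0$, and the others give $m_a=0$. ∎

**Segments.** A *segment* is a chain of at least two linked cliques, possibly containing disjoint gadgets. Its first and last cliques lie outside the gadgets and are placed at $P_0$.

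Link a segment to a copy of $P_0$ on each side, and let the flux $\Phi(P_0)$ enter it. The balance equations, the gadget equations and Lemma 2 determine its weights successively. The segment is *admissible* if its points have average $c$, all these systems are nonsingular, and all weights are positive.

Solutions of nonsingular systems depend continuously on their data. Admissibility is therefore preserved by small displacements that keep the average at $c$, and from now on we allow such displacements of the end cliques too. We keep end cliques so close to $P_0$, and pad segments with such cliques if necessary, that the systems stay nonsingular and the weights stay positive when the two outside copies of $P_0$ are replaced by any end cliques. A *compact family* of segments always has bounded length.

### C.3 The Template

A *mixture* is a finite measure on finite tuples of points. Its *intensity* is the integral of their counting measures.

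Let $R$ be the cyclic shift of coordinates, and call a measure or set *invariant* if $R$ preserves it. The *orbit* $(x,Rx,\dots,R^{K-1}x)$ of a point of $\Delta$ has average $c$. The base simplex is an orbit.

We use the following *smoothing* operation twice. Suppose that some points of an admissible segment form orbits of interior points. Replace the generator of each orbit by a uniform point in a small closed ball around it. The average is unchanged, so we obtain a random segment in a compact admissible family. The smoothed points have an invariant intensity, which is at most a constant times $\mu$.

**Lemma 4 (Decomposition).** *There are a compact set $\mathcal Q$ of simplices and a compact family $\mathcal H$ of admissible segments such that every invariant measure $\mu'$ with $\mu/2\le\mu'\le\mu$ is the intensity of a mixture on $\mathcal Q\cup\mathcal H$.*

*Proof.* Let $Z\subset\Delta$ be the set of points whose orbit is linearly dependent. It is compact and invariant, contains $c$, and contains no vertex of $\Delta$. As the zero set of a nonzero polynomial, it is null. Below, we exchange two vertices of a tuple whenever this is needed to make its determinant positive.

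*Points near $c$.* Form a segment with $K$ gadgets, all cliques at $P_0$, and hubs at $z,Rz,\dots,R^{K-1}z$. By Lemma 3 it is admissible for $z=c$. It remains so for $z$ in a small closed ball around $c$, with the cliques smoothed. This defines $\mathcal H$.

The clique points have intensity at most $M_1\mu$, for some $M_1$, and lie in a compact set $E_1$ disjoint from $Z$. Fix a smaller open ball $D$ around $c$, disjoint from $E_1$, with $M_1\mu(D)\le1/4$.

*Other points of $Z$.* For $K=2$ there are none. Let $K\ge3$ and $z\in Z\setminus D$. Since $z$ is not a vertex, the point $(\mathbf 1-z)/(K-1)$ is interior. Choose generic points $y_2,\dots,y_K$ near it with sum $\mathbf 1-z$. They lie outside $Z$. Since $z\ne c$, the tuple $(z,y_2,\dots,y_K)$ is linearly independent.

For $z'$ near $z$, draw $y_2,\dots,y_{K-1}$ independently from small balls around the chosen points, and let $y_K$ restore the average $c$. By compactness, we obtain for each $z'$ in a neighborhood of $Z\setminus D$ a random simplex that contains $z'$ and lies in a fixed compact set. Its other vertices have intensity at most $M_2\mu$, for some $M_2$, and lie in an invariant compact set $E_2$ disjoint from $Z$.

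Fix a smaller invariant open neighborhood $N$ of $Z\setminus D$, disjoint from $E_1\cup E_2$, with $M_2\mu(N)\le1/4$.

*Decomposing $\mu'$.* First draw $z'$ from $\mu'|_N$, form its random simplex, and apply a uniformly random power of $R$. This uses all of $\mu'|_N$, together with an invariant measure of at most $\mu/4$ outside $N$.

Next, cover the remaining mass in $D$ by the hubs of segments in $\mathcal H$. This uses an additional invariant measure of at most $\mu/4$, outside $N\cup D$.

What remains is nonnegative, invariant and supported on the compact set $\Delta\setminus(N\cup D)$, which avoids $Z$. It is therefore the intensity of a mixture of orbits that form a compact set of simplices. ∎

**Lemma 5 (Template).** *There is a compact family of admissible segments with the following property. For every large $n$, some collection of its segments has exactly $n$ points, and the empirical measures of these collections converge weakly to $\mu$.*

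*Proof.* We first enclose $\mathcal Q$ in a connected set, and then build a segment that tours this set.

*A connected set.* The simplices with interior vertices form a connected open set, relative to the matrices with unit row and column sums. Indeed, $P-J_K$ acts on $\mathbf 1^\perp$ with determinant $\det P$, and maps with positive determinant form a path-connected set. A path of such maps can be scaled toward zero until all entries of the corresponding matrices $P$ are positive.

Let $\mathcal U$ be the component of $P_0$ among these simplices with determinant greater than $s>0$. For small $s$, it contains the compact set $(\mathcal Q+J_K)/2$. The determinant of $J_K+t(P-J_K)$ increases with $t>0$, so $\mathcal Q\subset\overline{\mathcal U}$. The set $\mathcal U$ is preserved by the conjugation $P\mapsto RPR^{-1}$, which shifts and reorders the vertices and fixes $P_0$.

By compactness of $\overline{\mathcal U}$, there is $\zeta>0$ with the following property. Suppose that three consecutive cliques are within $\zeta$ of some $P\in\overline{\mathcal U}$, and that the two fluxes between them are within $\zeta$ of $\Phi(P)$. Then these two links and the middle block are uniquely determined and positive.

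*The tour.* Take a path in $\mathcal U$ from $P_0$ that passes within $\zeta/4$ of every point of $\overline{\mathcal U}$. Subdivide it very finely as $P_0,P_1,\dots,P_m$, and put
$$d_k=\psi(P_k)-\psi(P_{k-1})\in\mathbf 1^\perp.$$
Obtain $P_k^+$ from $P_k$ by adding $d_k$ to its first vertex. Obtain $P_k^-$ by subtracting $d_k$ from its second vertex. Consider the segment
$$P_0,\ P_1^+,\dots,P_m^+,\ P_m^-,\dots,P_1^-,\ P_0.$$
By (6), the flux after $P_k^+$ is $\Phi(P_k)$, and the flux after $P_k^-$ is $\Phi(P_{k-1})$. For a fine enough subdivision, the segment is admissible.

A simplex does not change the flux. We can therefore insert any number of simplices from $\overline{\mathcal U}$, each after a $P_k^+$ such that $P_k$ is within $\zeta/3$ of it. The closeness conditions above continue to hold, with $\zeta/2$ in place of $\zeta$.

The points of $P_k^+$ and $P_k^-$ together are those of $P_k$ and $P_k+(d_k,-d_k,0,\dots,0)$. For a fine subdivision, both are simplices in $\mathcal U$. Insert the other $K-1$ conjugates of each. The points of the tour now form a union of orbits. Smooth them with a radius small enough that all further insertions remain valid. We obtain a random tour with invariant intensity $\nu\le M\mu$, for some $M$.

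*The mixture.* Give this random tour total mass $w=1/(2M)$, and apply Lemma 4 to $\mu-w\nu$. Let $w'$ be the total mass of the resulting mixture of simplices. Into each tour, insert a bounded random number of independent simplices from the normalized mixture, with mean $w'/w$. Together with the segments from $\mathcal H$, this gives a mixture on a compact admissible family whose intensity is exactly $\mu$.

Normalize this mixture and sample independent segments. By the law of large numbers, the empirical measure of their points converges to $\mu$ almost surely. Fix such a realization.

Finally, add two admissible segments to the family. Both have an even number of cliques, all at $P_0$. The first has two cliques and no hub, and the second has one hub, at $c$. Their sizes are $2K$ and $1$ modulo $2K$, hence coprime. We can thus stop sampling a bounded number of points before $n$ and complete to exactly $n$. ∎

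### C.4 Assembling the Topology

**Matching.** Almost surely, the agents can be matched to the template points with largest displacement $\epsilon_n\to0$. To see this, triangulate $\Delta$ into finitely many cells of small diameter, and allow matches between cells that coincide or touch. Each cell has positive mass, and every nonempty proper family of cells touches a further cell. Both empirical measures converge to $\mu$, so Hall's condition holds for large $n$. Since $\bar\pi\to c$, the claim also holds for the positions $x_i$.

**Expander edges.** For part (b), take a 4-regular graph on the set of segments whose Laplacian spectral gap is at least a positive absolute constant. Such graphs exist for all large sizes (Friedman, 2008). Realize its edges as two-way edges of weight $\beta>0$, using four distinct nodes in the end cliques of each segment. Degrees increase by at most one. For part (a), set $\beta=0$.

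**Ordering.** For a segment $\Sigma$, let $e_\Sigma$ be $\iota(\sum_{i\in\Sigma}(x_i-c))$ minus the flux that leaves $\Sigma$ through expander edges. Then
$$\sum_\Sigma e_\Sigma=0,\qquad\|e_\Sigma\|=O(\epsilon_n+\beta),$$
with a constant that depends only on $\mu$.

The Steinitz lemma states that vectors of norm at most one in a $D$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $D$ (Grinberg and Sevast'yanov, 1980). Link the segments in a ring in such an order. Give the link entering $\Sigma_k$ the flux
$$\Phi(P_0)+\sum_{j<k}e_{\Sigma_j}=\Phi(P_0)+O(\epsilon_n+\beta).$$
Solve the equations of each segment. By (6), its outgoing flux is the one prescribed for the next segment, including where the ring closes.

The data of each segment differ from those of its template by $O(\epsilon_n+\beta)$. By compactness, we can fix $\beta$ small enough that, for all large $n$, every system is nonsingular and every computed weight is at least some $w_0>0$. Lemma 2 and the hub equations show that $W$ is an exact mixing matrix. It is symmetric in the symmetric case and has the claimed degree.

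**Mixing.** For $y\perp\mathbf 1$, double stochasticity and $W_{ii}\ge w_0$ give
$$\|y\|^2-\|Wy\|^2=\frac12\sum_{i,j,k}W_{ij}W_{ik}(y_j-y_k)^2\ge w_0\sum_{i,j}W_{ij}(y_i-y_j)^2.$$
The underlying graph is connected, so $p>0$.

For part (b), choose a representative node in each segment. Segments are connected and have bounded size. The sum on the right therefore controls, up to a constant, the total squared difference between nodes and their representatives. It also controls the total squared difference between representatives that are adjacent in the expander. The spectral gap of the expander then bounds the right-hand side below by $p_0\|y\|^2$, with $p_0>0$ independent of $n$. ∎

## D Additional Proofs

**Proof of Proposition 1.** (i) Exactness gives $\sum_jW_{ij}\nabla f_j=\nabla f$. The neighborhood heterogeneity is therefore at most $\frac1n\sum_{ij}(W_{ij}-\frac1n)^2\sigma_j^2\le\bar\sigma^2$.

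(ii) Here $\theta^\star=\sqrt B\,\bar\pi$. The matrix $E^{(t)}$ with rows $\theta_i^{(t)}-\theta^\star$ satisfies
$$E^{(t+1)}=(1-\eta)WE^{(t)}+\eta\sqrt B\,(W-J)\Pi.$$
This map is a contraction. Its fixed point solves $(I-(1-\eta)W)E=\eta\sqrt B(W-J)\Pi$, and $\|I-(1-\eta)W\|\le2$. ∎

**Proof of Proposition 2.** (i) Set aside fewer than $K$ agents, and split the others into $K$ equal groups. In group $k$, consider the points $R^{-k}\pi_i$, which have law $\mu$. Partition $\Delta$ into $N=O(\rho^{1-K})$ cells of diameter at most $\rho$.

Form as many disjoint cliques as possible with one agent from each group and all shifted points in the same cell. Give them uniform weights, and leave the other agents isolated. The binomial variance bound and Cauchy–Schwarz show that $O(\sqrt{nN})$ agents are left in expectation. Each clique has average within $\rho$ of $c$, and $\mathbb E\|\bar\pi-c\|^2\le1/n$. Hence $\mathbb E\,b=O(\rho^2+\sqrt{N/n})$. Take $\rho=n^{-1/(K+3)}$.

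(ii) Fix the $l+1$ permutations. A convex combination $W$ of them has at most $l+1$ nonzero entries per row and no zero column. Rows that form a basis of its row space must cover all columns, so $\operatorname{rank}W\ge n/(l+1)$.

Let $V$ consist of the first $K-1$ columns of $\Pi-J\Pi$. Exactness means $WV=0$. The matrices $V$ annihilated by some such $W$ form a semialgebraic set of dimension at most
$$l+(K-1)\Big(n-\frac n{l+1}\Big).$$
This set is null in the space of centered matrices unless its dimension is $(K-1)(n-1)$, which requires the stated inequality. There are finitely many choices of permutations. ∎
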